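# On the polynomial complexity of fraudulent stochastic algorithms for random systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the running time of a fraudulent diffusion polynomially in the dimension, on non-convex landscapes with exponentially many global minima. The objective function is the squared norm of a Gaussian system of $n$ complex polynomial equations in $n$ unknowns, as in Smale's 17th problem. Tuned just above its critical parameter, the diffusion reaches precision $\epsilon$ within a time of order $n^2\ln^2(n/\epsilon)$, whatever the degrees. Tuned just below, a single trajectory approaches almost all the solutions, in polynomial time per solution. Its Euler scheme, a noisy gradient descent, finds an approximate zero in polynomially many steps with high probability. For real systems we get polynomial bounds up to a ratio of equations to unknowns tending to 1.

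**Keywords:** Global optimization, fraudulent stochastic algorithms, hitting times, random polynomial systems, Dirichlet forms, Thomson's principle.

**MSC2020:** primary: 60J60, secondary: 90C26, 65H10, 60G60, 58J65, 65Y20.

## 1 Introduction

Following Miclo [14], a minimization algorithm is called **fraudulent** when it has to be told the minimal value of the objective function $U$. When $\min U=0$ on a compact Riemannian manifold of dimension $m$, the prototype is the diffusion generated by

$$L_\beta\;:=\;U\Delta\cdot-\beta\langle\nabla U,\nabla\cdot\rangle$$

It is also a model for stochastic gradient descent with noise proportional to the loss, see Mori, Ziyin, Liu and Ueda [17] and Wojtowytsch [20]. For Morse functions, [14] proves a.s. convergence to a global minimum when $\beta$ is large enough, and asks for the speed. Benaïm and Miclo [3] found the critical value $\beta=m/2-1$ and an asymptotic exponential rate.

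These results concern a fixed function in the large-time limit. They do not tell how the time needed to come near a global minimum grows with the dimension, and this is what decides whether the algorithm is better than exhaustive search. We answer this question for the resolution of random polynomial systems, which is a natural test for three reasons:

- No fraud is involved, since Bézout's theorem gives the minimal value of $|F|^2$ without giving any minimizer.
- The problem has a long history. It is the 17th on the list of Smale [19], and was settled by Beltrán and Pardo [2], Bürgisser and Cucker [5] and Lairez [11, 12], building on Shub and Smale [18]. These solutions track a zero along a path of systems by Newton's method.
- Its real version is used by Montanari and Subag [15] as a model for overparametrized learning.

Let $\mathbb K$ be $\mathbb C$ or $\mathbb R$, let $M$ be the unit sphere of $\mathbb K^{n+1}$ and $\ell$ its uniform probability. Consider the Kostlan–Shub–Smale system $F:=(F_1,\dots,F_k)$,

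$$F_i(x)\;:=\;\sum_{|\alpha|=d_i}\sqrt{\frac{d_i!}{\alpha!}}\;\xi_{i,\alpha}\,x^\alpha$$

where all the real coordinates of the $\xi_{i,\alpha}\in\mathbb K$ are independent standard Gaussian variables. Put $d:=\max_i d_i$. We treat two cases:

- **(C)** $\mathbb K=\mathbb C$, $k=n\geqslant3$ and the degrees $d_i\geqslant1$ are arbitrary. We set $p:=n$.
- **(R)** $\mathbb K=\mathbb R$, $4\leqslant k<n$ and all the degrees equal $d\geqslant2$. We set $p:=k/2$ and $r:=n-k$.

In both cases $F(x)$ is a standard Gaussian vector of $\mathbb R^{2p}$ for each $x\in M$. Take $U:=|F|^2/2$ and $\beta\geqslant1$, and let $X:=(X(t))_{t\geqslant0}$ be the diffusion on $M$ generated by

$$L\;:=\;U\Delta\cdot-(\beta-U)_+\langle\nabla U,\nabla\cdot\rangle \tag{1}$$

It is well defined, since $\sqrt U$ and the drift are Lipschitz. Letting the drift coefficient depend on $U$ is proposed in [14], there with a coefficient exploding at 0. Our choice switches the drift off above the level $\beta$. Up to a time change, (1) is exactly $L_\beta$ for the saturated objective function $(U\wedge\beta)e^{-(U\wedge\beta)/\beta}$.

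The initial point $X(0)$ is arbitrary but independent of $F$, and $\mathbb P$ is the joint law of $F$ and $X$. The letter $C$ stands for absolute constants. For $\epsilon\in(0,1/4]$, write

$$b\;:=\;\beta-(p-1),\qquad \tau_\epsilon\;:=\;\inf\{t\geqslant0\,:\,U(X(t))\leqslant\epsilon\}$$

In case (C), $U$ descends to the projective space, whose real dimension is $2n$. So $b=0$ is the critical value of [3]. Our main result is:

**Theorem 1** *In case (C), assume $b\in(0,1/2]$. Then for any $t>0$,*

$$\mathbb P[\tau_\epsilon>t]\;\leqslant\;\frac nb\left(\frac n\epsilon\right)^{b/2}\frac1{\sqrt t}$$

*In particular, for $b=1/\ln(n/\epsilon)$ we have $\mathbb P[\tau_\epsilon>t]\leqslant 2n\ln(n/\epsilon)/\sqrt t$.*

One motivation of [14] was to find all the global minima. In case (C) they form a.s. $\mathcal D:=d_1\cdots d_n$ great circles, one for each projective solution.

**Theorem 2** *In case (C), assume $b\in[-1/2,0)$. For $\rho\in(0,1/2]$ and $t>0$, let $\mathcal N(t,\rho)$ be the number of these circles at distance larger than $\rho$ from $X([0,t])$. Then*

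$$\frac{\mathbb E[\mathcal N(t,\rho)]}{\mathcal D}\;\leqslant\;\rho+\frac{2n}{|b|}\left(\frac n{\rho^2}\right)^{|b|}\sqrt{\frac{\mathcal D}t}$$

Thus with $b=-1/\ln(n/\rho^2)$, one trajectory locates all but a small fraction of the solutions, in a time of order $n^2\ln^2(n/\rho)$ per solution.

Real zeros can disappear along a path of systems. The diffusion still succeeds if there are slightly fewer equations than unknowns.

**Theorem 3** *There is an absolute constant $C_0\geqslant 2$ such that in case (R), for $b\in(0,1/2]$, $t>0$ and $C_0n^2/r^2\leqslant\kappa\leqslant r/8$,*

$$\mathbb P[\tau_\epsilon>t]\;\leqslant\;\sqrt n\,e^{-\kappa}+e^\kappa\,\frac nb\left(\frac n\epsilon\right)^{b/2}\frac1{\sqrt t}$$

Take $\kappa=C_0\ln n$ and $b=1/\ln(n/\epsilon)$. With probability tending to 1, $\tau_\epsilon$ is then polynomial in $n$ and $\ln(1/\epsilon)$ as soon as $k\leqslant n(1-1/\sqrt{\ln n})$. The limiting ratio $k/n\to1$ is optimal, since there is a.s. no solution for $k>n$.

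Montanari and Subag [16] reach $k=n-O(\sqrt{n\ln n})$ with a specially designed Hessian descent. In [15] they observe numerically, on related models, that stochastic gradient descent is nearly optimal, and leave this open. Theorem 3 is a statement of this type for homogeneous systems and the diffusion (1).

In Theorems 1 and 3, $b$ cannot be replaced by a fixed negative number, because the time then becomes at least a power of $1/\epsilon$:

**Proposition 4** *In both cases, if $b<0$, then for any $t>0$ and $\eta\in(0,1/2)$,*

$$\mathbb P[\tau_\epsilon\leqslant t]\;\leqslant\;\eta+(nd/\eta)^C(1+t)(2\epsilon)^{|b|}$$

To convert continuous time into a number of operations, consider the Euler scheme with step $h>0$, started from any fixed $x_0\in M$:

$$y_{j+1}:=x_j-h(\beta-U(x_j))_+\nabla U(x_j)+\sqrt{2hU(x_j)}\,\xi_{j+1},\qquad x_{j+1}:=\frac{y_{j+1}}{|y_{j+1}|} \tag{2}$$

where the $\xi_j$ are independent standard Gaussian vectors of the ambient real space. Call $x\in M$ an *approximate zero* if Newton's method for $F$ on the affine hyperplane $x+x^\perp$, started from $x$, converges to a zero $x_*$ with $j$-th error at most $2^{1-2^j}|x-x_*|$.

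**Corollary 5** *In case (C), let $\eta\in(0,1/2)$. For suitable $\beta$ and $h$, depending only on $n,d,\epsilon,\eta$, the scheme (2) reaches $\{U\leqslant\epsilon\}$ within $(nd/\eta)^C\ln^4(1/\epsilon)$ steps with probability at least $1-\eta$. For a suitable $\epsilon$ depending only on $n,d,\eta$, stopping at this level gives an approximate zero within $(nd/\eta)^C$ steps, with probability at least $1-2\eta$.*

So the high-probability form of Smale's problem is solved by a time-homogeneous noisy gradient descent, which needs no start system and inverts no matrix. We do not claim that it is faster than continuation methods. To our knowledge, no polynomial bound was known on this problem for a gradient, Langevin or annealing dynamics.

Theorem 1 is proved in the next section. Section 3 adapts the argument to Theorems 2 and 3 and proves Proposition 4. The appendix deals with the Euler scheme.

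## 2 Proof of Theorem 1

We start with an outline. The process $X$ is reversible, so its hitting times are controlled by the product of a mass and a resistance. By Thomson's principle, any random family of paths from $\ell$ to the zeros bounds the resistance (see Lyons and Peres [13] for networks). The algorithm does not need to know these paths.

We use the paths followed by the zeros when an independent system is rotated into $F$. Their invariance property in the complex case is the basis of [18, 2, 5]. The new observation is that, up to a Jacobian factor with polynomial moments, such a path runs through the Gibbs measures of $U$ at all temperatures. A mixture of these measures is dominated by the conductance of (1), and mass and resistance are both small when $\beta$ is close to $p-1$.

Until the last paragraph of this section, we work in both cases (C) and (R). For $u>0$ define

$$w(u)\;:=\;\sup_{s\geqslant1}s^\beta e^{-u(s-1)}\;=\;\begin{cases}(\beta/u)^\beta e^{u-\beta}&\text{if }u\leqslant\beta\\ 1&\text{if }u\geqslant\beta\end{cases}$$

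We have $w\geqslant1$ and $-uw'(u)/w(u)=(\beta-u)_+$. Hence $Lf=\frac U{w(U)}\mathrm{div}(w(U)\nabla f)$ on $\{U>0\}$. On this set, introduce

$$d\mu\;:=\;\frac{w(U)}U\,d\ell,\qquad \mathcal E(f)\;:=\;\int|\nabla f|^2\,w(U)\,d\ell$$

The law of $F$ is invariant under the unitary or orthogonal group, which acts transitively on $M$. So the quantities to be bounded do not depend on the law of $X(0)$, and we take it to be $\ell$.

**Lemma 6** *Fix $F$. Let $\mathcal O\subset\{U>0\}$ be open with $\mu(\mathcal O)<+\infty$, and let $\tau$ be the exit time of $X$ from $\mathcal O$. Assume that a measure $\nu\leqslant\ell$ and a number $R$ satisfy*

$$\forall\ f\in\mathcal C_c^\infty(\mathcal O),\qquad \int f\,d\nu\;\leqslant\;\sqrt{R\,\mathcal E(f)} \tag{3}$$

*Then*

$$\mathbb P[\tau>t\,|\,F]\;\leqslant\;1-\nu(M)+\sqrt{\frac{R\,\mu(\mathcal O)}{2et}}$$

**Proof**

On $\mathcal O$, the operator $L$ is elliptic with Lipschitz coefficients. The semigroup of $X$ killed at $\tau$ is therefore the symmetric semigroup on $L^2(\mathcal O,\mu)$ whose Dirichlet form is the closure of $\mathcal E$ on $\mathcal C_c^\infty(\mathcal O)$. See Section 4.4 of [8], and exhaust $\mathcal O$ by relatively compact open sets.

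Let $f_t(x)$ be the probability that $\tau>t$ starting from $x$. It is the image of $\mathbf 1_{\mathcal O}$ by this semigroup. By the spectral theorem it belongs to the domain of the form, and

$$\mathcal E(f_t)\;\leqslant\;\mu(\mathcal O)\sup_{\lambda\geqslant0}\lambda e^{-2\lambda t}\;=\;\frac{\mu(\mathcal O)}{2et}$$

Since $\nu\leqslant(\max U)\mu$ on $\mathcal O$, (3) extends to $f_t$. Finally $0\leqslant f_t\leqslant1$ gives $\int f_t\,d\ell\leqslant1-\nu(M)+\int f_t\,d\nu$. ■

**The mass.** For fixed $x$, $U(x)$ has the Gamma law of parameter $p$. So the expectation of the image of $\mu$ by $U$ has density $w(u)u^{p-2}e^{-u}/\Gamma(p)$. Its mass on $(\beta,+\infty)$ is at most 1, and on $(0,\beta]$ the density is

$$c_\beta\,u^{-1-b},\qquad\text{with}\quad c_\beta\;:=\;\frac{(\beta/e)^\beta}{\Gamma(p)}\;\leqslant\;\frac{\Gamma(\beta+1)}{\Gamma(p)}\;=\;\frac{\Gamma(p+b)}{\Gamma(p)} \tag{4}$$

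For $b<0$ we have $c_\beta\leqslant1$. For $b\in(0,1/2]$, the log-convexity of $\Gamma$ gives $c_\beta\leqslant p^b\leqslant n^b$, so that

$$\mathbb E[\mu(U>\epsilon)]\;\leqslant\;\frac1b\left(\frac n\epsilon\right)^b+1\;\leqslant\;\frac3{2b}\left(\frac n\epsilon\right)^b \tag{5}$$

At $b=0$, (4) says that $\ln U$ is uniformly spread below $\ln\beta$. The critical diffusion is thus a multicanonical sampler, in the sense of Berg and Neuhaus [4].

**The paths.** Let $\gamma$ be the law of $F$. Consider triples $\omega=(H,H',x)$, where $H,H'$ are systems with the same degrees as $F$, and $x\in M$ satisfies $H(x)=0$. Let $\mathsf Q$ be the following law: $x$ is uniform, $H$ has law $\gamma$ conditioned on $H(x)=0$, and $H'$ is independent with law $\gamma$.

Let $A:T_xM\to\mathbb R^{2p}$ be the differential of $H$ at $x$. It is $\mathsf Q$-a.s. onto, with pseudo-inverse $A^+:=A^{\mathsf T}(AA^{\mathsf T})^{-1}$. Define

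$$J(\omega):=\frac{\sqrt{\det AA^{\mathsf T}}}{\mathsf Q[\sqrt{\det AA^{\mathsf T}}]},\qquad v(\omega):=-A^+H'(x),\qquad \mathsf P:=J\,\mathsf Q$$

and write $\mathsf E$ for the expectation under $\mathsf P$. Under $\mathsf P$, $x$ is still uniform and $H'$ is still independent of $(H,x)$, with law $\gamma$. The Kac–Rice formula (Chapter 6 of [1]) states that, for a constant $c$,

$$\mathsf P(dH,dH',dx)\;=\;c\,\gamma(dH)\,\gamma(dH')\,a_H(dx) \tag{6}$$

where $a_H$ is the Riemannian volume of the regular part of the zero set of $H$ in $M$.

**Lemma 7** *We have $\mathsf E[J|v|^2]\leqslant n(n+1)/2\leqslant2n^2/3$. Furthermore $\mathsf E[|v|^2]\leqslant n$ in case (C), and $\mathsf Q[J^2]\leqslant n$ in case (R).*

**Proof**

Under $\mathsf Q$, the matrix of $A$ on $x^\perp$ is $\mathrm{diag}(\sqrt{d_i})\,G$, where $G$ is a $k\times n$ matrix over $\mathbb K$ with independent standard Gaussian real coordinates. In case (C), $A$ vanishes in the remaining tangent direction $ix$.

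We use two facts. The determinant of $GG^*$ is the product of the squared distances from each row to the span of the previous ones. The $i$-th diagonal entry of $(GG^*)^{-1}$ is the inverse of the last factor, when row $i$ is put last.

In case (C) these factors are $2\Gamma_n,\dots,2\Gamma_1$, where the $\Gamma_j$ are independent Gamma variables of parameter $j$, and $J=\prod_j\Gamma_j/j$. The average of $|v|^2$ over $H'$ is $2\sum_id_i^{-1}(GG^*)^{-1}_{ii}$. It follows that $\mathsf E[|v|^2]=\sum_id_i^{-1}$ and

$$\mathsf E[J|v|^2]\;=\;\sum_i\frac1{d_i}\,\mathsf Q\left[\frac{J^2}{\Gamma_1}\right]\;=\;\sum_i\frac1{d_i}\prod_{j=2}^n\frac{j+1}j\;=\;\frac{n+1}2\sum_i\frac1{d_i}$$

In case (R) the factors are independent chi-square variables $\chi_n^2,\dots,\chi_{r+1}^2$, and $J=\prod_j\chi_j/\mathsf Q[\chi_j]$. The identity $\mathsf Q[\chi_j]\mathsf Q[\chi_{j+1}]=j$ gives $\mathsf Q[\chi_j]^2\geqslant j^2/(j+1)$, whence $\mathsf Q[J^2]\leqslant(n+1)/(r+1)$. As above,

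$$\mathsf E[J|v|^2]\;=\;\frac kd\,\mathsf Q\left[\frac{J^2}{\chi_{r+1}^2}\right]\;=\;\frac{k\,\mathsf Q[J^2]}{d(r+1)}\;\leqslant\;\frac{n(n+1)}2$$

■

Draw $(H,H',x)$ according to $\mathsf P$ and set $F:=H'$. For $\theta\in[0,\pi/2]$, let

$$H_\theta:=\cos\theta\,H+\sin\theta\,H',\qquad H'_\theta:=-\sin\theta\,H+\cos\theta\,H'$$

Define $\omega_\theta:=(H_\theta,H'_\theta,z_\theta)$ by $z_0=x$ and $\dot z_\theta=v(\omega_\theta)$, as long as the differential stays onto. This equation keeps $H_\theta(z_\theta)=0$. Given $F$, the point $z_0$ has law $\ell$. When it is defined, $z_{\pi/2}$ is a zero of $F$.

Let $\kappa\geqslant0$, and let $\Sigma$ be an event on which the path is defined up to $\pi/2$ and such that

$$\forall\ \theta\in[0,\pi/2],\qquad \mathsf P[\Sigma,\ \omega_\theta\in\cdot\,]\;\leqslant\;e^\kappa\,\mathsf P \tag{7}$$

The next lemma is the heart of the proof.

**Lemma 8** *Under (7), the following holds for almost every $F$. Let $\Sigma'\subset\Sigma$ be an event, let $\theta_0\in[0,\pi/2]$, and let $f\in\mathcal C_c^\infty(\{U>0\})$ satisfy $f(z_{\theta_0})=0$ on $\Sigma'$. Then*

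$$\mathsf E[f(z_0)\mathbf 1_{\Sigma'}\,|\,F]\;\leqslant\;\sqrt{R(\Sigma',\theta_0)\,\mathcal E(f)}$$

*where*

$$R(\Sigma',\theta_0)\;:=\;3e^\kappa\,\mathsf E\left[\mathbf 1_{\Sigma'}\int_0^{\theta_0}(J|v|^2)(\omega_\theta)\cos^{2b-1}\theta\,d\theta\,\Big|\,F\right]$$

**Proof**

Under $\mathsf Q$ and given $x$, consider the system $\sin\theta\,H+\cos\theta\,H'$. Its component in the space of systems vanishing at $x$ is standard Gaussian. Its value at $x$ is an independent centered Gaussian vector with covariance $\cos^2\theta\,I_{2p}$. So for $\theta<\pi/2$ its law has density $g_\theta(U(x))$ with respect to $\gamma$, where

$$g_\theta(u)\;:=\;\cos^{-2p}\theta\;e^{-u\tan^2\theta}$$

Now $F=\sin\theta\,H_\theta+\cos\theta\,H'_\theta$, and dividing $\mathsf P$ by $J$ gives back $\mathsf Q$. Hence (7) implies, for any measurable $\Psi\geqslant0$,

$$\mathsf E\left[\mathbf 1_\Sigma\frac{\Psi(F,z_\theta)}{J(\omega_\theta)}\right]\;\leqslant\;e^\kappa\iint\Psi(F,x)\,g_\theta(U(x))\,\ell(dx)\,\gamma(dF) \tag{8}$$

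We claim that for all $u>0$,

$$\int_0^{\pi/2}g_\theta(u)\cos^{1-2b}\theta\,d\theta\;=\;\frac12\int_1^{+\infty}\frac{s^\beta e^{-u(s-1)}}{\sqrt{s(s-1)}}\,ds\;\leqslant\;3w(u) \tag{9}$$

The equality is the change of variable $s=\cos^{-2}\theta$. The integral decreases in $u$ and $w$ is constant after $\beta$, so we may assume $u\leqslant\beta$. The part $s\leqslant2$ contributes at most $w(u)$, by the definition of $w$. For $s\geqslant2$ we have $\sqrt{s(s-1)}\geqslant s/\sqrt2$, so this part contributes at most

$$\frac{e^u\,\Gamma(\beta)}{\sqrt2\,u^\beta}\;=\;\frac{\Gamma(\beta)(e/\beta)^\beta}{\sqrt2}\,w(u)\;\leqslant\;\frac e{\sqrt2}\,w(u)$$

because $\Gamma(\beta)(e/\beta)^\beta$ decreases in $\beta\geqslant1$. This proves (9).

Integrate (8) against $\cos^{1-2b}\theta\,d\theta$. We obtain an inequality between two measures in $(F,x)$, which we disintegrate with respect to $F$. For almost every $F$ and all measurable $\varphi\geqslant0$,

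$$\mathsf E\left[\mathbf 1_\Sigma\int_0^{\pi/2}\varphi(z_\theta)\frac{\cos^{1-2b}\theta}{J(\omega_\theta)}\,d\theta\,\Big|\,F\right]\;\leqslant\;3e^\kappa\int\varphi\,w(U)\,d\ell$$

On $\Sigma'$ we have $|f(z_0)|\leqslant\int_0^{\theta_0}|\nabla f(z_\theta)|\,|v(\omega_\theta)|\,d\theta$. We conclude by the Cauchy–Schwarz inequality, taking $\varphi=|\nabla f|^2$. ■

**Proposition 9** *Under (7) and for $b\in(0,1/2]$, we have*

$$\mathbb P[\tau_\epsilon>t]\;\leqslant\;\mathsf P[\Sigma^{\mathrm c}]+e^\kappa\,\frac nb\left(\frac n\epsilon\right)^{b/2}\frac1{\sqrt t}$$

**Proof**

Take $\mathcal O=\{U>\epsilon\}$ and $\nu=\mathsf P[\Sigma,\,z_0\in\cdot\,|\,F]\leqslant\ell$. By Lemma 8, (3) holds with $R=R(\Sigma,\pi/2)$. An integration by parts gives

$$\int_0^{\pi/2}\cos^{2b-1}\theta\,d\theta\;=\;\frac{2b+1}{2b}\int_0^{\pi/2}\cos^{2b+1}\theta\,d\theta\;\leqslant\;\frac1b$$

So (7) and Lemma 7 yield $\mathbb E[R]\leqslant2e^{2\kappa}n^2/b$. Take expectations in Lemma 6, and use $\mathbb E[\sqrt{R\mu(\mathcal O)}]\leqslant\sqrt{\mathbb E[R]\,\mathbb E[\mu(\mathcal O)]}$, the bound (5) and $3/(2e)\leqslant1$. ■

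To finish the proof of Theorem 1, we check that in case (C), (7) holds with $\kappa=0$ and $\mathsf P[\Sigma]=1$. The systems having a singular zero lie in the zero set of a non-zero homogeneous complex polynomial $\Phi$. Almost surely $\Phi(H)\Phi(H')\neq0$, so that $s\mapsto\Phi(H+sH')$ has finitely many roots, all non-zero. Multiplying $H'$ by a phase preserves its law and rotates these roots, so a.s. none is real.

Thus no $H_\theta$ has a singular zero, and the paths are defined up to $\pi/2$. By Bézout's theorem, the zero set of $H_\theta$ consists of $\mathcal D$ great circles. The map $z_0\mapsto z_\theta$ is a bijection between zero sets and commutes with multiplication by phases, so it sends $a_H$ to $a_{H_\theta}$. Since $(H,H')\mapsto(H_\theta,H'_\theta)$ preserves $\gamma\otimes\gamma$, (6) shows that $\omega_\theta$ has law $\mathsf P$. Theorem 1 now follows from Proposition 9.

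## 3 Extensions

We now split the family of paths according to their endpoint, then treat real systems, and finally prove the lower bound.

### 3.1 Proof of Theorem 2

For $b\in[-1/2,0)$ the total mass is finite. Indeed (4) gives

$$\mathbb E[\mu(U>0)]\;\leqslant\;\frac{\beta^{|b|}}{|b|}+1\;\leqslant\;\frac{2n^{|b|}}{|b|} \tag{10}$$

Note also that $X$ does not reach $\{U=0\}$ in finite time. The ratio $|\nabla U|^2/U$ is bounded, so $\ln U(X)$ has bounded drift and bounded diffusion coefficient.

We stop the paths at $\theta_0:=\pi/2-\rho^2/\sqrt n$. Let $\Sigma_0$ be the event that $z_{\theta_0}$ is within distance $\rho$ of $z_{\pi/2}$. Since $\mathsf E[|\dot z_\theta|]\leqslant\sqrt n$ by Lemma 7, Markov's inequality gives $\mathsf P[\Sigma_0^{\mathrm c}]\leqslant\rho$.

Fix $F$. For each of its circles of zeros $y$, put

$$\Sigma_y:=\Sigma_0\cap\{z_{\pi/2}\in y\},\qquad \nu_y:=\mathsf P[\Sigma_y,\,z_0\in\cdot\,|\,F],\qquad m_y:=\nu_y(M),\qquad R_y:=R(\Sigma_y,\theta_0)$$

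Since $\omega_{\pi/2}$ has law (6) and $H_{\pi/2}=F$, each circle contains $z_{\pi/2}$ with conditional probability $1/\mathcal D$. So $m_y\leqslant1/\mathcal D$.

Let $\mathcal O_y$ be the set of points of $\{U>0\}$ at distance larger than $\rho$ from $y$, and let $f\in\mathcal C_c^\infty(\mathcal O_y)$. Lemma 8 gives $\int f\,d\nu_y\leqslant\sqrt{R_y\mathcal E(f)}$. Furthermore $\nu_y\leqslant\ell$, $w\geqslant1$ and the spectral gap of the sphere is at least 1, so

$$\left|\int f\,d\nu_y-m_y\int f\,d\ell\right|\;\leqslant\;\sqrt{m_y\mathrm{Var}_\ell(f)}\;\leqslant\;\sqrt{\mathcal E(f)/\mathcal D}$$

Hence (3) holds on $\mathcal O_y$ with $\nu=\mathcal Dm_y\ell$ and $\sqrt R=\mathcal D\sqrt{R_y}+\sqrt{\mathcal D}$. Apply Lemma 6, average over $y$ and use the Cauchy–Schwarz inequality:

$$\frac{\mathbb E[\mathcal N(t,\rho)\,|\,F]}{\mathcal D}\;\leqslant\;\mathsf P[\Sigma_0^{\mathrm c}\,|\,F]+\left(1+\Big(\sum_yR_y\Big)^{1/2}\right)\sqrt{\frac{\mathcal D\,\mu(U>0)}{2et}} \tag{11}$$

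By Lemma 7 and $\cos\theta\geqslant1-2\theta/\pi$,

$$\mathbb E\Big[\sum_yR_y\Big]\;\leqslant\;2n^2\int_0^{\theta_0}\cos^{2b-1}\theta\,d\theta\;\leqslant\;\frac{3n^2}{|b|}\left(\frac n{\rho^4}\right)^{|b|}$$

Theorem 2 follows by taking expectations in (11), with (10) and the Cauchy–Schwarz inequality.

### 3.2 Proof of Theorem 3

In case (R) the zero sets have dimension $r$, and their volume is no longer preserved. We control the distortion through the divergence of the flow, in the manner of Cruzeiro [6]. The assumption on $\kappa$ forces $\kappa\geqslant2$ and $r\geqslant16$.

Let $(e_1,\dots,e_r)$ be an orthonormal basis of $\ker A$, and set $T:=\sum_j\mathrm{Hess}_xH(e_j,e_j)\in\mathbb R^k$. Differentiating $H$ twice along the geodesics of its zero set shows that the mean curvature vector of this set in $M$ is $-A^+T$. The velocity $v$ is normal to it. By the first variation formula for the volume, the Jacobian of $z_0\mapsto z_\theta$ between the zero sets is $\exp(\int_0^\theta\Xi(\omega_s)\,ds)$, where

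$$\Xi\;:=\;\langle A^+T,v\rangle\;=\;-\langle T,(AA^{\mathsf T})^{-1}H'(x)\rangle$$

**Lemma 10** *For $2\leqslant q\leqslant r/4$, we have $\|\Xi\|_{L^q(\mathsf Q)}\leqslant C\sqrt q\,n/r$.*

**Proof**

Under $\mathsf Q$ and given $x$, the Hessians of the $H_i$ at $x$ are independent of each other and of $A=\sqrt d\,G$. In any orthonormal basis their diagonal entries are independent centered Gaussian variables of variance $2d(d-1)$. So, with $W:=(GG^{\mathsf T})^{-1}$,

$$\Xi\;=\;-\sqrt{2r(d-1)/d}\;\langle\xi',W\xi\rangle$$

where $\xi,\xi'$ are standard Gaussian vectors and $\xi,\xi',G$ are independent. Integrate in $\xi'$, then use Gaussian concentration for $|W\xi|$. Given $G$, the $L^q$ norm of $\Xi$ is at most

$$C\sqrt{rq}\left(\|W\|_{\mathrm{HS}}+\sqrt q\,\|W\|\right)\;\leqslant\;C\sqrt{rq}\left(\|G^+\|\,\|G^+\|_{\mathrm{HS}}+\sqrt q\,\|G^+\|^2\right)$$

where $\|\cdot\|$ and $\|\cdot\|_{\mathrm{HS}}$ are the operator and Hilbert–Schmidt norms. By Proposition 10.4 of Halko, Martinsson and Tropp [9], for $r\geqslant4$ and $s\geqslant1$,

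$$\mathsf Q\left[\|G^+\|_{\mathrm{HS}}\geqslant s\sqrt{12k/r}\right]\leqslant4s^{-r},\qquad \mathsf Q\left[\|G^+\|\geqslant s\,e\sqrt n/(r+1)\right]\leqslant s^{-r} \tag{12}$$

So these two norms are bounded in $L^{r/2}(\mathsf Q)$ by $C\sqrt{n/r}$ and $C\sqrt n/r$ respectively. Hölder's inequality and $q\leqslant r/4$ give the result. ■

Let $\theta_*$ be the lifetime of the path, and define

$$\Sigma_\theta\;:=\;\left\{\theta<\theta_*\ \text{ and }\ \int_0^\theta|\Xi(\omega_s)|\,ds\leqslant\kappa\right\},\qquad \Sigma\;:=\;\Sigma_{\pi/2}$$

On $\Sigma_\theta$, the injective map $z_0\mapsto z_\theta$ has Jacobian at least $e^{-\kappa}$. By (6) and the rotation invariance of $\gamma\otimes\gamma$,

$$\mathsf P[\Sigma_\theta,\ \omega_\theta\in\cdot\,]\;\leqslant\;e^\kappa\,\mathsf P \tag{13}$$

This implies (7). It remains to bound $\mathsf P[\Sigma^{\mathrm c}]$, and $\Sigma$ can fail in two ways.

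The first is that $\theta_*\leqslant\pi/2$ while $\Sigma_\theta$ holds for all $\theta<\theta_*$. By compactness of $M$, $J(\omega_\theta)$ then approaches 0, so that

$$\int_0^{\pi/2}\mathbf 1_{\Sigma_\theta}\left|\frac d{d\theta}\ln J(\omega_\theta)\right|d\theta\;=\;+\infty$$

But the derivative is bounded by $k\|A^+\|(\|d_xH'\|+\|\mathrm{Hess}_xH\|\,\|A^+\|\,|H'(x)|)$, evaluated at $\omega_\theta$. This function is $\mathsf P$-integrable by (12) and Hölder's inequality. By (13) the above integral has finite expectation, so this event is negligible.

The second is that $\int_0^{\pi/2}\mathbf 1_{\Sigma_\theta}|\Xi(\omega_\theta)|\,d\theta\geqslant\kappa$. Use Markov's and Jensen's inequalities with exponent $\kappa$, then (13), and finally Lemmas 7 and 10. The probability of this event is at most

$$\left(\frac2\kappa\right)^\kappa e^\kappa\,\mathsf Q[J|\Xi|^\kappa]\;\leqslant\;\left(\frac{2e}\kappa\right)^\kappa\sqrt n\;\|\Xi\|_{L^{2\kappa}(\mathsf Q)}^\kappa\;\leqslant\;\sqrt n\left(\frac{Cn}{r\sqrt\kappa}\right)^\kappa$$

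For $C_0$ large enough this is at most $\sqrt n\,e^{-\kappa}$. Proposition 9 ends the proof of Theorem 3.

### 3.3 Below the critical value

We first need uniform bounds on $F$. For unit vectors $a\in\mathbb R^{2p}$ and $x\in M$, the increments of the Gaussian process $\langle a,F(x)\rangle$ are bounded in $L^2$ by $|a-a'|+d|x-x'|$. The Sudakov–Fernique inequality gives $\mathbb E[\max_M|F|]\leqslant Cd\sqrt n$. On each great circle $F$ is a trigonometric polynomial of degree at most $d$. By Bernstein's inequality its first two derivatives on $M$ are bounded by $d^2\max_M|F|$.

Let $\widetilde F(y):=F(y/|y|)$, so that $F_i(y)=|y|^{d_i}\widetilde F_i(y)$, and set $\Lambda:=Cnd^3/\eta$. We can assume that $\Lambda$ exceeds $2n+2$, $d$ and the values of $\beta$ under consideration. By Markov's inequality, the following holds with probability at least $1-\eta$:

**(B)** The derivatives of order 0, 1 and 2 of $\widetilde F$ on $\{1/2\leqslant|y|\leqslant2\}$, and those of $F$ on $\{1\leqslant|y|\leqslant1+1/d\}$, have operator norm at most $\Lambda$.

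Extend $U$ as $|\widetilde F|^2/2$. Under (B) we have, for $1/2\leqslant|y|\leqslant2$,

$$U\leqslant\Lambda^2/2,\qquad |\nabla U|^2\leqslant2\Lambda^2U,\qquad \|\nabla^2U\|\leqslant2\Lambda^2 \tag{14}$$

To prove Proposition 4, fix a smooth $\phi:\mathbb R_+\to[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,+\infty)$, and let $f:=\phi(U/\epsilon)$. By (14), $|Lf|\leqslant C\Lambda^3\mathbf 1_{\{\epsilon<U\leqslant2\epsilon\}}$. We have $\ell\leqslant\Lambda^2\mu$ on $\{U>\epsilon\}$, and the killed semigroup is symmetric. So the law of $X(s)$ on $\{s<\tau_\epsilon\}$ is at most $\Lambda^2\mu$. Itô's formula for $f(X(t\wedge\tau_\epsilon))$ gives, under (B),

$$\mathbb P[\tau_\epsilon\leqslant t\,|\,F]\;\leqslant\;\ell(U\leqslant2\epsilon)+C\Lambda^5\,t\,\mu(\epsilon<U\leqslant2\epsilon)$$

The first term has expectation at most $(2\epsilon)^p\leqslant(2\epsilon)^{|b|}$. By (4), $\mathbb E[\mu(\epsilon<U\leqslant2\epsilon)]\leqslant(2\epsilon)^{|b|}$. Proposition 4 follows.

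**Remark 11** The saturation in (1) is used in an essential way. Without the factor $e^u$ in $w$, the level $U\approx p$ where the algorithm starts would carry an exponentially small share of the mass. We do not know whether Theorem 1 holds for $L_\beta$ applied to $U$ itself. Nor do we know whether (1) is polynomial for real systems with $k=n$.

## A The Euler scheme

We prove Corollary 5. The comparison with the diffusion uses Girsanov's theorem, as in Dalalyan [7], after the time change of [17] which makes the noise additive. It holds in both cases (C) and (R), so Theorem 3 also has a discrete counterpart.

**Lemma 12** *Let $b\in(0,1/2]$, $t\geqslant1$, $h:=\eta^2/(C\Lambda^7t)$ with $C$ large enough, and $N:=\lceil4t/h\rceil$. Then*

$$\mathbb P\Big[\min_{j<N}U(x_j)>2\epsilon\Big]\;\leqslant\;\mathbb P[\tau_\epsilon>t]+2\eta$$

**Proof**

Fix $F$ satisfying (B), and let $V:=\nabla\ln w(U)=-(\beta/U-1)_+\nabla U$ in the ambient space. Consider $x\in M$ with $u:=U(x)>0$, and the ball of center $x$ and radius $\sqrt u/(4\Lambda)$. By (14), on this ball we have $u/2\leqslant U\leqslant2u$ and $|y|^2\leqslant2$, and $V$ is Lipschitz with constant $8\Lambda^3/u$. Moreover $|V(x)|\leqslant2\Lambda^2/\sqrt u$.

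Let $B$ be a standard Brownian motion. Starting from $x$, and during a time $hu$, a *frozen step* and an *exact step* follow respectively

$$dY(s)=V(x)\,ds+\sqrt2\,dB(s)\qquad\text{and}\qquad dY(s)=V(Y(s))\,ds+\sqrt2\,dB(s)$$

If $Y$ leaves the ball, the step fails and the chain is stopped. Otherwise the next step starts from $Y(hu)/|Y(hu)|$. Until a failure, the frozen chain is (2).

In a frozen step, the drift moves $Y$ by at most half the radius. By Doob's inequality for $|B|^4$, the step fails with probability at most $C\Lambda^6h^2$. By Girsanov's theorem, the relative entropy of the stopped frozen step with respect to the stopped exact step is at most

$$\frac14\left(\frac{8\Lambda^3}u\right)^2\int_0^{hu}\left(s^2|V(x)|^2+2\Lambda s\right)ds\;\leqslant\;C\Lambda^7h^2$$

We sum over $N$ steps and use Pinsker's inequality. The failure probability of the frozen chain and the total variation distance between the two chains add up to at most $CN\Lambda^6h^2+C\sqrt{N\Lambda^7h^2}\leqslant\eta$.

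On functions of $y/|y|$, the generator of an exact step acts as $L/(|y|^2U)$. So the exact chain, projected on $M$ and run with the clock $\int ds/(|Y|^2U(Y))$, is the diffusion $X$ up to a stopping time. Each successful step advances this clock by at least $h/4$. If $N$ steps succeed, all started from points where $U>2\epsilon$, then $U>\epsilon$ throughout and $\tau_\epsilon>Nh/4\geqslant t$. Adding the probability that (B) fails gives the result. ■

Apply this lemma and Theorem 1 with $b=1/\ln(n/\epsilon)$ and $t=4n^2\ln^2(n/\epsilon)/\eta^2$. We get $N\leqslant(nd/\eta)^C\ln^4(1/\epsilon)$. This is the first assertion of Corollary 5, up to replacing $\epsilon$ by $\epsilon/2$ and $\eta$ by $\eta/3$. The second assertion then follows from the next lemma, whose volume argument is standard (compare with Section 4 of [16]).

**Lemma 13** *In case (C), there is $\epsilon$ with $\ln(1/\epsilon)\leqslant Cn\ln(nd/\eta)$ such that, with probability at least $1-2\eta$, every $x\in M$ with $U(x)\leqslant\epsilon$ is an approximate zero.*

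**Proof**

Let $\sigma(x)$ be the smallest singular value of the derivative of $F$ at $x$, restricted to $x^\perp$. Both $|F|$ and $\sigma$ are invariant under multiplication by phases. Under (B) they are Lipschitz on $M$, with constants $\Lambda$ and $3\Lambda$.

Let $\delta\in(0,1)$, and suppose that (B) holds and that some $x$ satisfies $|F(x)|\leqslant\delta$ and $\sigma(x)\leqslant\delta$. Then $\{|F|\leqslant2\delta,\ \sigma\leqslant4\delta\}$ contains the $\delta/\Lambda$-neighborhood of the circle of $x$. The $\ell$-measure of this neighborhood is $\sin^{2n}(\delta/\Lambda)\geqslant(\delta/(2\Lambda))^{2n}$.

For fixed $y\in M$, the variables $F(y)$ and $\sigma(y)$ are independent, and $\mathbb P[|F(y)|\leqslant2\delta]\leqslant(2\delta^2)^n$. With $G$ as in Lemma 7, $\sigma(y)\leqslant4\delta$ forces some row of $G$ to be within distance $4\delta\sqrt n$ of the span of the others. This has probability at most $8n^2\delta^2$. By Markov's inequality, our supposition has probability at most $8n^2(8\Lambda^2)^n\delta^2$. Choose $\delta$ so that this equals $\eta$, and set $\epsilon:=\delta^4/(128\Lambda^2)$.

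Outside an event of probability $2\eta$, (B) holds and $U(x)\leqslant\epsilon$ implies $|F(x)|\leqslant\delta^2/(8\Lambda)$ and $\sigma(x)>\delta$. Consider $F$ on the ball of $x+x^\perp$ with center $x$ and radius $\delta/(2\Lambda)\leqslant1/d$. There its derivative is $\Lambda$-Lipschitz, and has an inverse of norm at most $2/\delta$.

Since $\Lambda|F(x)|/\delta^2\leqslant1/2$, the Newton–Kantorovich theorem [10] provides a zero $x_*$ with $|x-x_*|\leqslant2|F(x)|/\delta\leqslant\delta/(4\Lambda)$. By induction, the Newton iterates stay in the ball and their errors satisfy $\varepsilon_{j+1}\leqslant(\Lambda/\delta)\varepsilon_j^2$. Hence $\varepsilon_j\leqslant2^{1-2^j}\varepsilon_0$. ■
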